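# Sharp Power–Delay Asymptotics for Dense Wireless Networks with Unequal Path Losses and Sporadic Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study queue-aware power control in a dense single-cell uplink with a fixed SINR target, sporadic Bernoulli traffic and unlimited buffers. The path losses have a continuous positive density on a bounded range, and the network is large compared with the mean delay $D$. Without fading, we prove that the least average power over all policies is
$$P^*+\Big(\frac{47-2\sqrt3}{2304}+o(1)\Big)\frac{I^3}{\gamma^2D^2},\qquad D\to\infty,$$
where $\gamma$ is the load and $P^*$ and $I$ are explicit. Policies that hold the load constant stay bounded away from $P^*$. An asymptotically optimal policy sorts the devices by path loss and polls them in overlapping groups. The converse reduces the control problem to a quantization problem in the plane, for which we prove that a tiling by T-shaped cells is optimal. Under i.i.d. fading whose best level has positive probability, we obtain the same $P^*$ and the order $D^{-2}$, but not the exact constant.

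## I. Introduction

In machine-type communications, a base station serves a very large population of battery-powered devices. Each device transmits rarely and tolerates some delay, but many are active at once and interference is strong. The designer needs to know how much power can be saved by letting packets wait, and which policy achieves the saving.

Queue-aware rules such as MaxWeight [2] ensure stability. Optimizing delay leads to a Markov Decision Process (MDP) whose size grows exponentially with the number of devices [3]. Larrañaga, Assaad and De Turck [1] addressed this difficulty with a mean-field approximation. For identical devices, a GOOD/BAD channel and one-packet buffers, they computed the best equilibrium of the limiting system and derived a threshold policy from it. Their analysis does not cover unequal path losses or larger buffers, and it gives no lower bound for the stochastic system.

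Bounds valid for all policies are known in other settings. Berry and Gallager [4] showed that a fading link with a strictly convex power curve needs an excess power of order at least $D^{-2}$ at mean delay $D$. Neely [5] extended this to multiuser downlinks and attained it up to a logarithmic factor. These laws come from random fluctuations of traffic and channels. For a large uplink with successive decoding, Chaporkar, Kansanen and Müller [6] evaluated the energy and delay of an opportunistic policy. In CDMA uplinks it is known that strong and weak users should be scheduled differently [7]. Square-root allocations appear in capacity assignment [8], in joint power and rate control [9], and in fractional power control [10]. We know of no earlier sharp tradeoff for a dense network that treats interference as noise.

We proceed in three steps. First, an identity expresses the excess power of a slot as a squared-error distortion among the devices that share it. Scheduling thus becomes a quantization of the plane whose coordinates are path loss and arrival time. Second, we solve this quantization problem. As in the hexagon theorem of Fejes Tóth [11], we use a constraint on the average number of sides of a cell. Here we also need a conservation law for the lengths of the sides. Third, we build a policy for the stochastic network whose cells have the optimal shape.

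In summary, we keep the SINR rule, the arrival process and the objective of [1]. We add unequal path losses, remove the buffer limit, and consider sporadic traffic, so that only a small fraction of the devices can transmit together. In this setting we find the minimum power and show that operation at constant load can miss it by an arbitrarily large factor. Our main result, Theorem 1, is an inverse-square law that persists when traffic fluctuations average out, with its exact constant in the absence of fading.

## II. System Model

There are $N$ devices and one base station, and the slots are $t=1,2,\dots$. The gain of device $n$ is $h_n(t)=F_n(t)/y_n^2$. We call $y_n$, the square root of the path loss, the *type* of the device.

**Assumption 1.** The function $g$ is continuous and positive on $[y_-,y_+]$, where $0<y_-<y_+$, and $\gamma:=\int g<1$. The types are defined by $\int_{y_-}^{y_n}g=\gamma n/N$. The fading variables $F_n(t)\in[0,1]$ are i.i.d., and $\beta:=\mathbb P(F_n(t)=1)>0$.

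The case $\beta=1$ is a network without fading. Any i.i.d. fading with finitely many levels, not all zero, is covered after normalization.

A device with a nonempty buffer delivers one packet in slot $t$ if
$$\frac{h_n(t)p_n(t)}{N_0+\alpha\sum_{k\ne n}h_k(t)p_k(t)}\ge\theta .\tag{1}$$
Here $p_n(t)$ is its power, $N_0$ is the noise power, and $\alpha$ accounts for the processing gain. We put $L=1+1/(\alpha\theta)$ and measure power in units of $\theta N_0/(1+\alpha\theta)$. Let $S_t$ be the set of devices that deliver a packet in slot $t$, and let $\ell_t=|S_t|/L$ be the *load* of the slot. The following fact is standard, see e.g. [13].

**Proposition 1.** *We have $\ell_t<1$ and $p_n(t)\ge y_n^2/(1-\ell_t)$ for $n\in S_t$. Any set of fewer than $L$ backlogged devices with $F_n(t)=1$ can be served with exactly these powers.*

*Proof.* With $R=\sum_kh_kp_k$, condition (1) reads $h_np_n\ge1+R/L$. Summing over $S_t$ gives $R\ge\ell_t(L+R)$. Hence $\ell_t<1$ and $1+R/L\ge1/(1-\ell_t)$. The second claim follows by substitution. ∎

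At the end of each slot, each device receives a packet with probability $\rho=\gamma L/N$. Arrivals are independent of each other and of the fading. Buffers are unlimited and initially empty. We write $Q(t)$ for the total backlog at the beginning of slot $t$.

## III. Control Problem Formulation

A policy $\phi$ chooses the powers. It may be randomized and history dependent, and our lower bounds hold even if it knows the future. For a horizon $H$, write $\langle X\rangle=\mathbb E[X]/(LH)$. The normalized power and the mean delay are
$$P^\phi=\limsup_{H\to\infty}\Big\langle\sum_{t\le H}\sum_np_n(t)\Big\rangle,\qquad D^\phi=\frac1\gamma\limsup_{H\to\infty}\Big\langle\sum_{t\le H}Q(t)\Big\rangle .$$
We seek the tradeoff $P(D)=\inf\{P^\phi:D^\phi\le D\}$ and the optimal value of the objective of [1],
$$J(\lambda)=\inf_\phi\limsup_{H\to\infty}\Big\langle\sum_{t\le H}\Big(\sum_np_n(t)+\lambda Q(t)\Big)\Big\rangle .$$
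Limits are taken along a sequence of networks in which $g$ and the fading law are fixed.

**Assumption 2.** $D\to\infty$, $L/D^2\to\infty$ and $\rho D^3\to0$.

This covers the case where the dense limit $L\to\infty$, $L/N\to0$ is taken before $D\to\infty$.

### A. The Minimum Power

Define
$$\kappa=\frac{\int yg}{1-\gamma},\qquad b(y)=\frac{\kappa}{\kappa+y},\qquad P^*=\int y^2g+\frac{(\int yg)^2}{1-\gamma}.$$
These definitions give
$$\int\frac gb=1,\qquad P^*=\int(y+\kappa)^2g-\kappa^2.\tag{2}$$
Expanding the squares shows that, for $y,z>0$ and $\ell=b(z)$,
$$\frac{y^2}{1-\ell}=(y+\kappa)^2-\frac{\kappa^2}{\ell}+\frac\kappa z(y-z)^2.\tag{3}$$

The *center* $z_t>0$ of a nonempty slot is defined by $b(z_t)=\ell_t$. For a packet $k$, let $y_k$ be the type of its device, $s_k$ its arrival slot and $t_k$ its delivery slot. Let $\pi_k\ge0$ be the power spent on it beyond the bound of Proposition 1.

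**Proposition 2.** *For every policy with finite delay, up to a term that vanishes as $H\to\infty$,*
$$\Big\langle\sum_{t\le H}\sum_np_n(t)\Big\rangle\ge P^*-O(1/L)+\Big\langle\sum_{k:\,t_k\le H}\Big(\frac{\kappa}{z_{t_k}}(y_k-z_{t_k})^2+\pi_k\Big)\Big\rangle .\tag{4}$$

**Proposition 3.** *Under Assumption 1, let $L\to\infty$ and consider policies with finite delay.*

*(a) We have $\liminf P^\phi\ge P^*$. If $P^\phi\to P^*$, then all but a vanishing long-run fraction of the packets are sent with power $y_k^2+\kappa y_k+o(1)$.*

*(b) Suppose that, for each $\delta>0$, the expected long-run fraction of slots with $\ell_t<\gamma-\delta$ tends to zero. Then*
$$\liminf P^\phi\ge P_{\rm eq}:=\frac{\int y^2g}{1-\gamma}=\frac{P^*}{1-\gamma v},$$
*where $v=\operatorname{Var}(y)/\mathbb E[y^2]$ under the density $g/\gamma$.*

See Appendix A for the proofs.

By (a), efficient policies use the power $1/h+\kappa/\sqrt h$ at gain $h=y^{-2}$. Part (b) applies whenever the load settles at its mean, as it does at a rest point of the mean-field dynamics. The ratio $P_{\rm eq}/P^*$ is arbitrarily large for heavy loads and widely spread path losses. It equals one for a single nonzero gain, which is the case treated in [1].

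### B. A Quantization Problem

By (4), a packet pays the squared distance from its type to the center of its slot. It also pays for its waiting time. Given *sites* $(z_i,t_i)\in\mathbb R^2$, $i=1,\dots,n$, we therefore define
$$d(x,s)=\min_{i:\,t_i\ge s}\big[(x-z_i)^2+t_i-s\big],\qquad\min\emptyset=\infty .$$
Let $A_*=96/\sqrt{125(47-2\sqrt3)}=1.3013\ldots$

**Proposition 4.** *Let $K\ge1$, and let $\Omega$ be an axis-parallel rectangle with both sides at least $K$. For any $n$ sites,*
$$\iint_\Omega\min(d,K)\ge(1-5K^{-3/2})\,|\Omega|-\tfrac25A_*n.$$

See Appendix B for the proof.

With one site per area $A_*$, the mean distortion over a large rectangle is thus asymptotically at least $3/5$. The tiling used by the next policy attains this value.

### C. An Asymptotically Optimal Control

By (2), the function $\xi(y)=\int_{y_-}^yg/b$ maps the types onto $[0,1]$. Fix an overlap $q\in[0,1]$, an even integer $B$, odd integers $M_1,\dots,M_B$ and a slack $\varepsilon>0$. The *overlapping polling policy* is defined as follows.

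1. Cut $[0,1]$ into $B$ equal bands. Cut band $j$ into $M_j$ intervals of length $1/T_j$, where $T_j=BM_j$. The devices with $\xi(y_n)$ in one interval form a group.
2. Poll group $i$ of band $j$ in the slots $t\equiv j+iB(M_j+1)/2\pmod{T_j}$. Since $(M_j+1)/2$ is invertible modulo $M_j$, every slot polls exactly one group.
3. A device within $\xi$-distance $q/(2T_j)$ of the boundary between groups $i$ and $i+1$ of a band is shared by both. It assigns to group $i$ the packets that arrive in the $T_j/2$ slots before a poll of group $i$. It assigns its other packets to group $i+1$.
4. At a poll, serve the devices that have $F_n(t)=1$ and hold a packet for the group, up to a quota $m=\lceil(1+\varepsilon)Lb(\bar y)\rceil$. Here $\bar y$ is the mean type of the group's traffic, computed from $g$. Use the powers of Proposition 1.

Fig. 1 shows the resulting cells.

```
            +---------+     +---------+
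   ^        |    2    |     |    4    |
   |    ----+-+     +-+-----+-+     +-+--
arrival    1  |     |    3    |     |
 time   ----+-+-----+-+     +-+-----+-+--
            |    2    |     |    4    |
                     type -->
```
*Fig. 1. The packets assigned to one poll fill a T-shaped cell. The numbers are group indices.*

The result is expressed through the quantities
$$e(y)=\Big(\frac{\kappa\,b(y)^2}{y\,g(y)^2}\Big)^{1/3},\qquad I=\int eg,\qquad C_\beta=\min_{0\le q\le1}\frac{(1+3q^2)(4/\beta-2-q)^2}{192}.$$
For $\beta=1$ the minimizer is $q=(3-\sqrt3)/6$, and $C_1=(47-2\sqrt3)/2304$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$(C_1-o(1))\frac{I^3}{\gamma^2D^2}\le P(D)-P^*\le(C_\beta+o(1))\frac{I^3}{\gamma^2D^2},$$
*and overlapping polling policies attain the upper bound. In particular, if $\beta=1$, these policies with $q=(3-\sqrt3)/6$ are asymptotically optimal, and*
$$P(D)=P^*+\Big(\frac{47-2\sqrt3}{2304}+o(1)\Big)\frac{I^3}{\gamma^2D^2}.$$
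*If $\beta=1$ and Assumption 2 holds with $D=\lambda^{-1/3}$, then*
$$J(\lambda)=P^*+\big(3(C_1/4)^{1/3}I+o(1)\big)\lambda^{2/3}.$$

See Appendix C for the lower bounds and Appendices D and E for the upper bounds.

**Remark 1.** The policy uses powers at most $y_+(y_++\kappa)+o(1)$. The theorem therefore also holds under any fixed peak constraint $p_{\max}>y_+(y_++\kappa)$.

**Remark 2.** The scaling $\alpha=1/N$ of [1] keeps $\rho$ of order one, so it does not satisfy Assumption 2. We need small $\rho$ because a device sends only one packet per slot. Suppose instead that $\beta=1$ and that a device may send several packets, each counted as a separate transmitter in (1). Then the theorem holds for any $\rho\le1$, provided that $D\to\infty$ and $L/D^3\to\infty$. The changes are given at the end of Appendix E.

## IV. Numerical Results

We evaluate the formulas for $\beta=1$ and path losses spread uniformly in dB over 40 dB. This corresponds to $g(y)=\gamma/(y\ln100)$ on $[1,100]$ and $v\approx0.574$. The entries are values of the asymptotic expressions, not simulations.

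| $\gamma$ | 0.5 | 0.7 | 0.9 |
|---|---|---|---|
| $P_{\rm eq}/P^*$ | 1.40 | 1.67 | 2.07 |
| $\lim D^2\,(P(D)/P^*-1)$ | 0.076 | 0.11 | 0.18 |

At load $0.9$, operating at constant load doubles the power. The overlap affects the second-order term: disjoint groups ($q=0$) give the coefficient $1/48$, about 10% above $C_1$.

## V. Conclusion

For dense networks with sporadic traffic and continuously distributed path losses, we have found the minimum power and shown that the excess power is of order $D^{-2}$. Without fading, we have found the exact constant and a periodic policy that attains it. In this policy about 21% of the devices are shared between two groups. The exact constant under fading remains open, as does the tradeoff at fixed $\rho$ with the one-packet limit.

## References

[1] M. Larrañaga, M. Assaad and K. De Turck, "Queue-aware energy efficient control for dense wireless networks," arXiv:1801.04359, 2018.

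[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[3] Y. Cui, V. K. N. Lau, R. Wang, H. Huang and S. Zhang, "A survey on delay-aware resource control for wireless systems," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[6] P. Chaporkar, K. Kansanen and R. R. Müller, "Channel and multiuser diversities in wireless systems: Delay-energy tradeoff," arXiv:0810.1103, 2008.

[7] K. Kumaran and L. Qian, "Uplink scheduling in CDMA packet-data systems," *Proc. IEEE INFOCOM*, 2003.

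[8] L. Kleinrock, *Communication Nets*, McGraw-Hill, 1964.

[9] K. Choi et al., *ETRI Journal*, vol. 25, no. 6, p. 437 ff., 2003.

[10] N. Jindal, S. Weber and J. G. Andrews, "Fractional power control for decentralized wireless networks," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[11] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, Springer, 1953.

[12] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.

[13] A. Sampath, P. S. Kumar and J. M. Holtzman, "Power control and resource management for a multimedia CDMA wireless system," *Proc. IEEE PIMRC*, 1995.

[14] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, 2012.

## Appendix

### A. Proofs of Propositions 2 and 3

By the choice of the types, every interval $\mathcal U\subset[y_-,y_+]$ satisfies
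$$\Big|\rho\,\#\{n:y_n\in\mathcal U\}-L\int_{\mathcal U}g\Big|\le\rho.\tag{5}$$
Summation by parts then gives $\rho\sum_n(y_n+\kappa)^2=L\int(y+\kappa)^2g+O(1)$, and likewise for $y_n^2$.

The backlog decreases by less than $L$ per slot. If $\mathbb EQ(H)\ge\delta H$ for some $\delta>0$ and infinitely many $H$, its time averages would therefore be unbounded. So finite delay implies $\mathbb EQ(H)=o(H)$, and undelivered packets can be ignored in averages of bounded quantities.

By Proposition 1 and (3), the power in slot $t$ is at least
$$\sum_{k:\,t_k=t}\Big[(y_k+\kappa)^2+\frac\kappa{z_t}(y_k-z_t)^2+\pi_k\Big]-L\kappa^2 .$$
This also holds for an empty slot. Summing over $t$ and using (2) proves (4), and hence $\liminf P^\phi\ge P^*$.

Since $z\le y_++|y-z|$ for every type $y$,
$$|y-z|\ge\delta\quad\Longrightarrow\quad\frac\kappa z(y-z)^2\ge\frac{\kappa\delta^2}{y_++\delta}.\tag{6}$$
If $P^\phi\to P^*$, then (4), (6) and Markov's inequality show that $\pi_k$ and $y_k-z_{t_k}$ are $o(1)$ outside a vanishing fraction of the packets. The power of packet $k$ is $y_k^2(1+\kappa/z_{t_k})+\pi_k$. This proves (a).

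In (b), slots with $\ell_t<\gamma-\delta$ carry a vanishing fraction of the packets. Every other packet costs at least $y_k^2/(1-\gamma+\delta)$. Let $\delta\to0$, and note that $P_{\rm eq}-P^*=\gamma^2\operatorname{Var}(y)/(1-\gamma)=\gamma vP_{\rm eq}$. ∎

### B. Proof of Proposition 4

*1) Constants.* Let $c_0=(5+2\sqrt3)/13$, a root of $13c^2-10c+1=0$. Put
$$r_1=\sqrt{\frac{2}{3-c_0^2}}=0.88111\ldots,\quad r_2=c_0r_1=0.57368\ldots,\quad u_*=r_1^2-r_2^2=0.44725\ldots$$
Then $r_1^2=1-u_*/2$ and $r_2^2=1-3u_*/2$. The quadratic equation gives
$$r_1^2-r_1r_2+r_2^2=\tfrac35,\qquad(r_1-r_2)(r_1+3r_2)=\tfrac45.\tag{7}$$
With $w=47-2\sqrt3$, we have $3-c_0^2=10w/169$ and $(1-c_0)(1+c_0)^2=48w/2197$. Hence $2u_*(r_1+r_2)=A_*$. This is the area of a T made of two layers of height $u_*$ and half-widths $r_1$ and $r_2$.

For $u,v\ge0$, define
$$\Psi(u,v)=\tfrac23\Big[u(1-\tfrac u2)_+^{3/2}+v(1-u-\tfrac v2)_+^{3/2}\Big].$$
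By (7), at the point $(u_*,u_*)$,
$$\Psi=\tfrac15A_*=0.26026\ldots,\qquad\Psi_u+\Psi_v=\tfrac23(r_1^3+r_2^3)-\tfrac{u_*}2(r_1+3r_2)=0 .$$
Let $\delta_*=-\Psi_v(u_*,u_*)=\frac12u_*r_2-\frac23r_2^3=0.00242\ldots$ Then $(u_*,u_*)$ is a critical point of $\Psi(u,v)+\delta_*(v-u)$. We also need
$$\Psi_0:=\max_u\Psi(u,0)=\Psi(\tfrac45,0)=0.24787\ldots$$
Finally, put $\psi(u)=0.012-\delta_*\min(u,1)$, which is positive.

*2) An inequality for half of a cell.*

**Lemma 1.** *Let $a$ be a positive step function on $(0,X)$, with last value $u$ and jumps of absolute sizes $v_1,\dots,v_j$. Then*
$$\int_0^X\Big[a(x)(1-x^2)-\frac{a(x)^2}2\Big]dx+\psi(u)-\sum_{i=1}^j\psi(v_i)\le\frac{A_*}5 .$$

*Proof.* If $j=0$, the integral equals $u\int_0^X(1-u/2-x^2)\,dx\le\Psi_0$. The left side is then at most $\Psi_0+0.012<0.26$.

If $j\ge2$, bound the integrand by $(1-x^2)_+^2/2$. The left side is then at most $\frac4{15}-0.012+2\delta_*<0.26$.

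Let $j=1$, with a jump of size $v$. If the jump is upward, replace $a$ by its mean. By the inequalities of Chebyshev and Jensen, this does not decrease the integral. The left side is thus at most $\Psi_0+\delta_*<0.26$.

If the jump is downward and located at $X'$, the integral equals
$$u\int_0^X(1-\tfrac u2-x^2)\,dx+v\int_0^{X'}(1-u-\tfrac v2-x^2)\,dx\le\Psi(u,v).$$
When $u+v/2\ge1$, the bound $\Psi_0+\delta_*$ applies again. Otherwise $u<1$, so $\psi(u)-\psi(v)\le\delta_*(v-u)$. It remains to prove that
$$\Psi(u,v)+\delta_*(v-u)\le A_*/5\qquad\text{when }u+v/2<1.\tag{8}$$

Put $p=1-u/2\in(\frac12,1]$ and $r=\sqrt{1-u-v/2}$. Three quarters of the left side of (8) equals
$$\Gamma_0(p)+(2p-1)r^3-r^5-\tfrac32\delta_*r^2,\qquad\Gamma_0(p)=p^{3/2}-p^{5/2}+\tfrac32\delta_*(3p-2).$$
Add the nonnegative term $\frac{3\delta_*}{4r_2^3}\,r^2(r-r_2)^2(r+2r_2)$, which vanishes to second order at $r=r_2$. We obtain the upper bound
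$$\Gamma_0(p)+(2p-c_1)r^3-c_2r^5,\qquad c_1=1+\frac{9\delta_*}{4r_2},\quad c_2=1-\frac{3\delta_*}{4r_2^3}>0.99.\tag{9}$$
The function (9) has a critical point at $(p,r)=(r_1^2,r_2)$, with value $3A_*/20$. Its maximum over $r\ge0$ is
$$\Gamma(p)=\Gamma_0(p)+c_3(2p-c_1)_+^{5/2},\qquad c_3=\frac25\Big(\frac3{5c_2}\Big)^{3/2}<\frac15 .$$
For fixed $p$, (9) has at most one positive critical point in $r$, and that point is the maximizer. Hence $\Gamma(r_1^2)=3A_*/20$ and $\Gamma'(r_1^2)=0$.

On $[\frac12,1]$, the bounds $c_1>1$ and $c_3<\frac15$ give
$$\Gamma''(p)\le-\frac3{4\sqrt p}\Big(5p-1-4\sqrt{p(2p-1)}\Big)\le0,$$
because $(5p-1)^2-16p(2p-1)=(1-p)(1+7p)$. So $\Gamma$ is concave on this interval and is maximal at $r_1^2$. This proves (8). ∎

*3) Reduction to generic sites.* Write $\Omega=(x_0,x_1)\times(s_0,s_1]$. Cut it into at most $8|\Omega|K^{-3/2}$ rectangles of width at most $\sqrt K$ and height at most $K/2$. Add a site at the middle of the top side of each. On $\Omega$, the new function $d$ is at most the old $\min(d,K)$. Since $\frac25A_*\cdot8<5$, it suffices to prove
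$$\iint_\Omega(1-d)\le\tfrac25A_*n\tag{10}$$
for every set of $n$ sites that includes one at time $s_1$.

Discard the sites with $t_i\le s_0$ and project the others onto $\overline\Omega$. This does not increase $d$ on $\Omega$. By a small perturbation and dominated convergence, we may assume that:

- $s_0<t_1<\dots<t_n=s_1$;
- the $z_i$ are distinct points of $(x_0,x_1)$;
- different pairs of the parabolas $(x-z_i)^2+t_i$ cross at different values of $x$.

*4) Summing over the cells.* Let
$$V_i=\{x\in(x_0,x_1):(x-z_i)^2+t_i<(x-z_j)^2+t_j\ \text{ for all }j>i\}.$$
The constraints are linear in $x$, so $V_i$ is an open interval. It contains $z_i$, and $V_n=(x_0,x_1)$.

Let $\tau_i(x)$ be the largest $t_k$ with $k<i$ and $x\in V_k$, or $s_0$ if there is none. Suppose $x\in V_i$ and $\tau_i(x)<s\le t_i$, and let $k$ be the largest index attaining $d(x,s)$. Then $x\in V_k$ and $t_k\ge s$, which rules out $k<i$. The condition $x\in V_i$ rules out $k>i$. So site $i$ attains $d(x,s)$.

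These regions partition $\Omega$. With $a_i=t_i-\tau_i$, it follows that
$$\iint_\Omega(1-d)=\sum_iW_i,\qquad W_i=\int_{V_i}\Big[a_i(x)\big(1-(x-z_i)^2\big)-\frac{a_i(x)^2}2\Big]dx .$$

Let $\Phi_i$ be the sum of $\psi(|\text{jump}|)$ over the jumps of $\tau_i$. Passing from $\tau_i$ to $\tau_{i+1}$ erases the jumps inside $V_i$. It also creates a jump at each endpoint of $V_i$ interior to $(x_0,x_1)$. By genericity $\tau_i$ is continuous at such an endpoint, so the size of the new jump is the value of $a_i$ there.

Apply Lemma 1 to $a_i$ on each of the two parts into which $z_i$ cuts $V_i$. Since $\psi>0$, we get
$$W_i+\Phi_{i+1}-\Phi_i\le\tfrac25A_* .$$
Thus $\Phi$ acts as the bias function in an average-cost Bellman inequality. Summing over $i$, with $\Phi_1=0$ and $\Phi_{n+1}\ge0$, proves (10). ∎

### C. Proof of the Lower Bounds in Theorem 1

Let $\lambda\to0$ with $L\lambda^{2/3}\to\infty$. We show that
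$$J(\lambda)\ge P^*+\big(\tfrac35A_*^{-2/3}I-o(1)\big)\lambda^{2/3}.\tag{11}$$
The localization below follows the usual pattern of high-resolution quantization [12].

It suffices to consider policies whose cost is at most $P^*+O(\lambda^{2/3})$. For a packet delivered by time $H$, put
$$d_k=\frac\kappa{z_{t_k}}(y_k-z_{t_k})^2+\lambda(t_k-s_k).$$
We always let $H\to\infty$ first and omit terms that vanish in this limit. Packet $k$ is counted $t_k-s_k$ times in $\sum_tQ(t)$. By (4), the cost is therefore at least $P^*-O(1/L)+\langle\sum_kd_k\rangle$. In particular, $\langle\sum_kd_k\rangle=o(1)$.

Fix $K\ge1$ and partition $[y_-,y_+]$ into intervals of a small length $\eta$. Let $\mathcal U$ be one of them, and let $g_0,b_0,e_0$ be the values of $g,b,e$ at a point of $\mathcal U$. Let $\mathcal U'$ and $\mathcal U''$ be the neighborhoods of $\mathcal U$ of radii $\eta^2$ and $2\eta^2$. We write $\omega$ for quantities that tend to zero with $\eta$, uniformly in $\mathcal U$, $K$ and the network. The symbol $o(1)$ refers to fixed $\eta$ and $K$.

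*1) Counting slots.* Let $n_{\mathcal U}$ be the number of nonempty slots $t\le H$ with $z_t\in\mathcal U'$. Each of them carries at least $Lb_0(1-\omega)$ packets. By (6), those of its packets with type outside $\mathcal U''$ have $d_k\ge\kappa\eta^4/(y_++\eta^2)$. Since $\langle\sum d_k\rangle=o(1)$, the normalized number of such packets is $o(1)$. Counting the others by (5) gives
$$\mathbb E\,n_{\mathcal U}/H\le(1+\omega)\,\eta g_0/b_0+o(1).\tag{12}$$

*2) Rescaling.* Put
$$a_0=\inf_{z\in\mathcal U'}\frac\kappa z,\qquad\zeta=\Big(\frac{\lambda\sqrt{a_0}\,b_0}{A_*g_0}\Big)^{2/3}\ge(1-\omega)\,e_0\Big(\frac\lambda{A_*}\Big)^{2/3}.$$
The map $(y,s)\mapsto(y\sqrt{a_0/\zeta},\,\lambda s/\zeta)$ takes $\mathcal U\times(0,H]$ to a rectangle $\Omega$ of area $A_*H\eta g_0/b_0$. Both of its sides eventually exceed $K$.

Take as sites the images of the $n_{\mathcal U}$ points $(z_t,t)$. Let $f(y,s)$ be $\min(d,K)$ evaluated at the image of $(y,s)$. Proposition 4 and (12) give
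$$\frac1{\eta H}\,\mathbb E\int_0^H\!\!\int_{\mathcal U}f\,dy\,ds\ge\tfrac35-5K^{-3/2}-\omega-o(1).\tag{13}$$

Every delivered packet with $y_k\in\mathcal U$ satisfies
$$d_k\ge\zeta\int_{s_k}^{s_k+1}f(y_k,s)\,ds.\tag{14}$$
If $z_{t_k}\in\mathcal U'$, this holds because its slot is a site and $t_k\ge s_k+1$. Otherwise (6) gives $d_k\ge K\zeta$ once $\lambda$ is small.

*3) From packets to integrals.* Let $N_s(y)$ count the arrivals in slot $s$ with type at most $y$. Doob's $L^2$ inequality and (5) give
$$\mathbb E\sup_y\Big|N_s(y)-L\int_{y_-}^yg\Big|\le2\sqrt L+1 .$$
The function $\min(d,K)$ is $2\sqrt K$-Lipschitz in its first argument, whatever the sites are. Hence $f(\cdot,s)$ is bounded by $K$ and has total variation $O(\lambda^{-1/3})$ on $\mathcal U$.

Now sum (14) over the packets and integrate by parts in $y$, on each sample path. Replacing the arrival measure of each slot by $Lg(y)\,dy$ changes the normalized expectation by $\zeta\,O(\lambda^{-1/3}L^{-1/2})=\zeta\,o(1)$. Because the bound is pathwise, the dependence of $f$ on the arrivals does not matter. With (13), we obtain
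$$\Big\langle\sum_{k:\,y_k\in\mathcal U}d_k\Big\rangle\ge\eta g_0e_0\Big(\frac\lambda{A_*}\Big)^{2/3}\Big(\tfrac35-5K^{-3/2}-\omega-o(1)\Big).$$
Sum over $\mathcal U$, pass to the limit along the networks, and then let $\eta\to0$ and $K\to\infty$. This proves (11).

*4) Conclusion.* By the definition of $A_*$, we have $\frac35A_*^{-2/3}=3(C_1/4)^{1/3}$, so (11) is the lower bound on $J$. Moreover $P(D)\ge J(\lambda)-\lambda\gamma D$. The choice $\lambda=2C_1I^3/(\gamma D)^3$ gives
$$P(D)-P^*\ge(3C_1-2C_1-o(1))\,\frac{I^3}{(\gamma D)^2}.\qquad∎$$

### D. The Backlog of One Group

Between two polls of a group, device $n$ assigns to it a binomial number $A_n$ of packets, with mean at most $\bar a$. These numbers are independent across devices and periods. Put $A=\sum_nA_n$, $\mu=\mathbb EA$ and $\Delta=m-\mu$. Let $Y_n$ be the number of packets that device $n$ still holds for the group just after a poll, and let $Y=\sum_nY_n$.

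**Lemma 2.** *If $\Delta\to\infty$, $\Delta/m\to0$ and $m\bar a/\Delta\to0$, then the upper long-run average of $\mathbb EY$ is at most $(1/\beta-1+o(1))\mu$.*

*Proof.* We use a drift argument with an unused-service term, in the manner of [14]. Fix $\delta>0$, and put $c=1/\beta-1+\delta$, $X=Y-cm$ and
$$\Lambda=X^2+\frac m\beta\sum_nY_n(Y_n-1)\ge0 .$$
Primes denote values after the next poll, and expectations are conditional on the past. Let $Z_n=Y_n+A_n$. Let $\sigma_n\in\{0,1\}$ indicate that device $n$ is served, and let $U=m-\sum_n\sigma_n$ be the unused quota. Since $X'-U=X+A-m$,
$$X'^2\le(X+A-m)^2+2UX',\qquad Y_n'(Y_n'-1)=Z_n(Z_n-1)-2\sigma_n(Z_n-1).\tag{15}$$

Among the devices with $Z_n>0$, let $G$ have $F_n=1$ and let $\bar G$ have $F_n<1$. If $U>0$, then $G<m$ and all $G$ of these devices are served. Therefore
$$UX'=U(\bar G-cm)+U\sum_n(Z_n-1)_+ .\tag{16}$$
We bound both terms conditionally on $(Z_n)$.

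On the event $\{G<m,\ \bar G>cm\}$, we have $\beta\bar G-(1-\beta)G\ge\beta\delta\bar G/c$ and $G+\bar G\le(1+1/c)\bar G$. On this event, then,
$$\bar G\le C\,\frac{(\beta\bar G-(1-\beta)G)^2}{G+\bar G},$$
where $C$ depends only on $\beta$ and $\delta$. The fraction has expectation at most one, since $G$ is binomial with parameters $G+\bar G$ and $\beta$. So the first term of (16) has expectation at most $Cm$.

A backlogged device is served if it has $F_n=1$ and fewer than $m$ other backlogged devices do. Hence $\mathbb E\sigma_n\ge\beta\,\mathbb P(G<m)\ge\beta\,\mathbb EU/m$. So the second term of (16) has expectation at most $\frac m\beta\,\mathbb E\sum_n\sigma_n(Z_n-1)$. In the drift of $\Lambda$, this is cancelled by the last term of (15).

Using $\operatorname{Var}A\le\mu$ and $\mathbb E[A_n(A_n-1)]\le\bar a\,\mathbb EA_n$, we obtain
$$\mathbb E\Lambda'-\Lambda\le-2\Delta(Y-cm)+\Delta^2+\mu+2Cm+\frac{m\bar a}\beta(2Y+\mu).$$
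By telescoping, the upper long-run average of $\mathbb EY$ is at most
$$\frac{2\Delta cm+\Delta^2+\mu+2Cm+m\bar a\mu/\beta}{2(\Delta-m\bar a/\beta)}=(c+o(1))\mu .$$
Let $\delta\to0$. ∎

### E. Proof of the Upper Bounds in Theorem 1

Fix $q$ and $B$, and take periods $T_j$ of order $D$. By Assumption 2, we can choose $\varepsilon$ with
$$\varepsilon D^2\to0,\qquad\varepsilon L\to\infty,\qquad\rho D/\varepsilon\to0 .$$
All estimates below are uniform over the groups.

*1) The load of a group.* Consider a group with period $T$. Let $\chi(\xi)$ be the fraction of traffic that a device at position $\xi$ assigns to it. This is $1$ on the unshared part, $\frac12$ on the shared parts, and $0$ elsewhere.

The shared parts are symmetric about the boundaries, so $d\nu=T\chi\,d\xi$ is a probability measure. Since $g\,dy=b\,d\xi$, the normalized traffic of the group per period is $b\,d\nu$. Let $\ell=\int b\,d\nu$ be its mass and $\bar y=\ell^{-1}\int yb\,d\nu$ its mean type. The function $1/b$ is affine, so $\ell/b(\bar y)=\int d\nu=1$. Thus
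$$\ell=b(\bar y)\in[b(y_+),b(y_-)]\subset(0,1).\tag{17}$$

By (5), $\mu=L\ell+O(\rho T)$. Hence $\Delta\sim\varepsilon L\ell$, and Lemma 2 applies with $\bar a=\rho T$. Also $m<L$ eventually, so the policy is feasible.

*2) Power.* Each packet of the group costs at most $y^2/(1-m/L)$. By (5), (3) and (17), the normalized long-run power of the group per period is at most
$$\frac{\int y^2b\,d\nu}{1-\ell}+O(\varepsilon)=\int(y+\kappa)^2b\,d\nu-\kappa^2+\frac\kappa{\bar y}\int(y-\bar y)^2b\,d\nu+O(\varepsilon).$$
Sum over the groups with weights $1/T$. The weights add up to one, and the measures $\nu/T$ add up to $d\xi$. By (2), the first two terms therefore contribute exactly $P^*$.

For a group that is not at an end of its band, the variance of $\xi$ under $\nu$ is
$$\frac T2\cdot\frac{(1-q)^3+(1+q)^3}{12T^3}=\frac{1+3q^2}{12T^2}.$$
The $2B$ end groups contribute $O(D^{-3})$ in total. The derivative $dy/d\xi=b/g$ is continuous, and $(\kappa/y)(b/g)^2=e^3$. Hence
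$$P^\phi\le P^*+\frac{1+3q^2}{12}\sum_j\frac1{T_j^2}\int_{\text{band }j}e^3g+o(D^{-2}).\tag{18}$$

*3) Delay.* The mean wait until the first poll is $T/2+O(1)$ at an unshared device. At a shared device it is $T/4+O(B)$, since group $i+1$ is polled $T/2+B/2$ slots after group $i$. Shared devices carry a fraction $q+o(1)$ of the traffic of each band.

Each packet left over at a poll waits $T$ further slots. By Lemma 2, this adds at most $(1/\beta-1+o(1))T$ per packet on average. With $W=(4/\beta-2-q)/4$, we get
$$\gamma D^\phi\le(W+o(1))\sum_jT_j\int_{\text{band }j}g.\tag{19}$$

*4) Choice of the periods.* Fix $\delta\in(0,1)$, and let $e_j$ be the minimum of $e$ on band $j$. Choose odd $M_j$ such that
$$T_j=(1-\delta)\frac{\gamma De_j}{WI}+O(B).$$
Then (19) gives $D^\phi\le D$ eventually, and (18) gives
$$\limsup\ (\gamma D)^2(P^\phi-P^*)\le\frac{(1+3q^2)W^2I^2}{12(1-\delta)^2}\sum_j\int_{\text{band }j}\frac{e^3g}{e_j^2}.$$
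The sum tends to $I$ as $B\to\infty$. Take the $q$ that defines $C_\beta$, and let $B\to\infty$ and $\delta\to0$ slowly enough. This proves the upper bound on $P(D)$.

For $\beta=1$, the upper bound on $J$ follows from $J(\lambda)\le P(D)+\lambda\gamma D$ with $(\gamma D)^3=2C_1I^3/\lambda$. ∎

*Changes for Remark 2.* Appendices A–C use neither the one-packet limit nor the smallness of $\rho$. In the upper bound, choose $\varepsilon$ with $\varepsilon D^2\to0$ and $\varepsilon L/D\to\infty$, so that the rounding error $O(\rho T)$ is still $o(\varepsilon L)$. Each poll now serves up to $m$ packets from any devices of the group, so $Y'=(Y+A-m)_+$. The drift of $Y^2$ bounds the mean leftover by $(\mu+\Delta^2)/(2\Delta)=o(\mu)$. This replaces Lemma 2, and the rest of the proof is unchanged.
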